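\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DR}{\mathbb{DR}}
\newcommand{\DC}{\mathbb{DC}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\hq}{\hat{q}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\he}{\hat{\boldsymbol{\eta}}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\OD}{\tilde{O}_D}
\newcommand{\Res}{\mathrm{Res}}
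\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof of the Power Method for
Non-Hermitian Dual Quaternion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Yang, Qi and Cui for the power method on a non-Hermitian dual quaternion matrix (DQM). The theorem assumes that the standard part has a strictly dominant eigenvalue $\lambda_{1s}$, which is either simple or the standard part of a dual number eigenvalue of full multiplicity, and that the initial vector has an appreciable dominant component. It bounds the errors by $|\lambda_{2s}/\lambda_{1s}|^k$ times a polynomial in $k$, where $\lambda_{2s}$ is next in magnitude. We first regard the DQM as a real linear map and split off the dominant component by counting dimensions. We then divide the iterates on the right by the powers of the eigenvalue that this component determines. The quotients converge, and the theorem follows because normalization is smooth. No canonical form for dual matrices, Sylvester equation, or separate estimate of dual parts is needed. We also prove a converse: if the standard part is not nilpotent and the condition on the matrix fails, then the method fails to converge linearly from almost every initial vector.

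\medskip
\noindent\textbf{Keywords:} power method, dominant eigenvalue, non-Hermitian DQM

\noindent\textbf{MSC code:} 15A18, 15A66, 65F15
\end{abstract}

\section{Introduction}

Unit dual quaternions represent rigid motions. For this reason, dual quaternions and their matrices appear in hand-eye calibration \cite{Dan}, in pose synchronization \cite{HBS}, and in formation control, where directed interaction graphs lead to non-Hermitian eigenvalue problems \cite{YQC}.

The Hermitian eigenvalue problem is well understood. Qi and Luo \cite{QL} proved that a Hermitian dual quaternion matrix (DQM) is unitarily diagonalizable, with dual number eigenvalues. Using this result, Cui and Qi \cite{CQ} proved that the power method converges linearly to a strict dominant eigenvalue. Without Hermitian symmetry there is no such diagonalization, and a dual matrix need not have an eigenvalue at all \cite{QC}. For dual number matrices, Chen and Zhang \cite{CZ} showed that the powers tend to zero exactly when the standard part has spectral radius less than one. They also proved linear convergence of the Collatz method when the standard part is primitive.

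The non-Hermitian dual quaternion case was treated by Yang, Qi and Cui \cite{YQC}. Their main theorem \cite[Theorem~3.8]{YQC} gives linear convergence under Assumption~\ref{ass} below, for initial vectors with an appreciable dominant component. To our knowledge, theirs is the only proof so far. It constructs a Jordan-like form by solving quaternion Sylvester equations, and then refines the leading block of that form. Next it bounds the standard and dual parts of the powers of each remaining block. Finally it carries these bounds through the normalization by means of a perturbation inequality for the dual 2-norm.

In this paper, we replace these steps by two observations. First, a DQM of order $n$ is a real linear map on $\R^{8n}$ whose spectrum does not depend on the dual part. The subdominant vectors therefore fill a subspace that is large enough to complement the span of the dominant eigenvectors. Second, the dominant component of the initial vector is itself an eigenvector, with some eigenvalue $\hm$. Hence $\hA^k\hv^{(0)}\hm^{-k}$ converges, and the normalization only has to be examined near one point. The whole proof consists of Lemmas~\ref{lem:growth} and~\ref{lem:split} and the proof of Theorem~\ref{thm:main}. Apart from elementary linear algebra and calculus, it uses only the classical Jordan form of a quaternion matrix, which is already needed to state the assumption. We give the eigenvector error in additive form; Remarks~\ref{rem:same} and~\ref{rem:form} compare our statement with that of \cite{YQC}.

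The ingredients are familiar. Dividing by the powers of the dominant eigenvalue is the textbook analysis of the power method \cite{GV}, and it is applied to dual number matrices in \cite{CZ}. The block triangular representation of a dual matrix is standard; compare the block formula for Fr\'echet derivatives in \cite[Chapter~3]{Hig}. Lemma~\ref{lem:growth} extends the estimate of powers in \cite{CZ}. Our contribution is to combine these ideas so that neither the dual parts nor non-commutativity require any computation.

Section~2 fixes the notation. Section~3 proves the convergence theorem, and then shows, in a separate argument, that the assumption is necessary for linear convergence from almost every initial vector when the standard part is not nilpotent. Section~4 concludes the paper.

\section{Preliminaries}

We follow the notation of \cite{YQC}. Thus $\R,\C,\Q$ stand for the real numbers, the complex numbers and the quaternions, and $\DR,\DC,\DQ$ for their dual counterparts. A star denotes the conjugate transpose.

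\subsection{Quaternions}

The magnitude $|q|=\sqrt{q^*q}$ is the Euclidean norm on $\Q=\R^4$, and $|pq|=|p||q|$. We use the following classical result.

\begin{theorem}[\cite{Wie,Zha}]\label{thm:jordan}
For every $B\in\Q^{n\times n}$ there is an invertible $S\in\Q^{n\times n}$ such that $J=S^{-1}BS$ is a complex upper triangular Jordan matrix whose diagonal entries have nonnegative imaginary parts. The matrix $J$ is unique up to the order of its blocks.
\end{theorem}

The entries $J_{ii}$ are the \emph{standard eigenvalues} of $B$. The \emph{algebraic multiplicity} of such an eigenvalue is the number of times it occurs on the diagonal.

\subsection{Dual quaternions}

A dual quaternion, vector or matrix has the form $\hat X=X_s+X_d\epsilon$, where $X_s,X_d$ have quaternion entries, $\epsilon$ is central, and $\epsilon^2=0$. It is \emph{appreciable} if $X_s\ne0$. Appreciable dual quaternions are invertible, and the center of $\DQ$ is $\DR$. If $\hA\hx=\hx\hl$ with $\hx$ appreciable, then $\hl$ is an eigenvalue of $\hA$ with eigenvector $\hx$.

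We identify $\DQ^n$ with $\R^{8n}$ and write $\|\cdot\|_{2^R}$ for the Euclidean norm of this space. The 2-norm of an appreciable vector $\hy$ and its normalization are
\[
\|\hy\|_2=\|\vy_s\|_2+\frac{\vy_s^*\vy_d+\vy_d^*\vy_s}{2\|\vy_s\|_2}\,\epsilon\in\DR,
\qquad
N(\hy)=\frac{\hy}{\|\hy\|_2}.
\]
The formula shows that $N$ is smooth on the open set of appreciable vectors. Moreover, $\|\hy\|_2$ is the only dual number with positive standard part whose square is $\hy^*\hy$. Since $\hy^*\hy$ is central, $(\hy\hq)^*(\hy\hq)=(\hy^*\hy)(\hq^*\hq)$. We thus have the well-known rules (see, e.g., \cite[Section~2.7]{HBS})
\begin{equation}\label{eq:N}
N(\hy)^*N(\hy)=1,\qquad N(\hy\hq)=N(\hy)N(\hq)
\end{equation}
for appreciable $\hy\in\DQ^n$ and $\hq\in\DQ$.

The next notation is that of \cite{CQ}, extended to vectors, matrices and all $c\ge0$.

\begin{definition}
For a sequence $\hat X_k$ of dual quaternions, vectors or matrices, we write $\hat X_k=\OD(c^k)$ if there is a polynomial $h$ such that, for all large $k$, every real coordinate of $\hat X_k$ has absolute value at most $h(k)c^k$.
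\end{definition}

In particular, $\OD(1)$ means at most polynomial growth. Fixed real linear maps preserve these bounds. Multiplication is real bilinear, so $\OD(a^k)\,\OD(b^k)=\OD((ab)^k)$.

\section{The power method for non-Hermitian dual quaternion matrices}

Let $\hA=A_s+A_d\epsilon\in\DQ^{n\times n}$ and $\hv^{(0)}\in\DQ^n$. For $k=1,2,\dots$, the power method \cite{CQ,YQC} computes
\[
\hv^{(k)}=N(\hA\hv^{(k-1)}),\qquad
\hl^{(k)}=(\hv^{(k)})^*\hA\hv^{(k)},\qquad
\Res_k=\|\hA\hv^{(k)}-\hv^{(k)}\hl^{(k)}\|_{2^R}.
\]
In practice it stops when $\Res_k$ is small. We call the method \emph{well defined} if every $\hA^k\hv^{(0)}$ is appreciable. A dual number with positive standard part has normalization $1$, so in this case \eqref{eq:N} and induction give
\begin{equation}\label{eq:iter}
\hv^{(k)}=N(\hA^k\hv^{(0)}),\qquad k\ge1.
\end{equation}

Let $\lambda_{1s},\dots,\lambda_{ms}$ be the distinct standard eigenvalues of $A_s$ in order of nonincreasing magnitude, and let $n_1$ be the algebraic multiplicity of $\lambda_{1s}$. If $m=1$, we put $\lambda_{2s}=0$.

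\begin{assumption}\label{ass}
We have $|\lambda_{1s}|>|\lambda_{2s}|$. There are $\hl_1=\lambda_{1s}+\lambda_{1d}\epsilon$ and $\hU\in\DQ^{n\times n_1}$ such that $\hA\hU=\hU\hl_1$, the columns of $U_s$ are right linearly independent, and either
\begin{center}
(i) $\hl_1\in\DR$,\qquad or\qquad (ii) $\hl_1\in\DC$ and $n_1=1$.
\end{center}
\end{assumption}

This is Assumption~2 of \cite{YQC}, where the existence of $\hU$ is expressed by saying that $\hl_1$ has multiplicity $n_1$. Our convention for $m=1$ only makes explicit that $\lambda_{1s}\ne0$, as is needed to define the rate
\[
r=|\lambda_{2s}/\lambda_{1s}|<1.
\]

\subsection{The dominant component}

We begin with the growth of the powers of an arbitrary DQM.

\begin{lemma}\label{lem:growth}
Let $\hat B\in\DQ^{n\times n}$ and $c\ge0$. Suppose that $d$ of the standard eigenvalues of $B_s$, counted with algebraic multiplicity, have magnitude at most $c$. Then
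\[
W=\{\hw\in\DQ^n:\ \hat B^k\hw=\OD(c^k)\}
\]
is a real subspace of dimension at least $8d$. In particular, $\hat B^k=\OD(c^k)$ if $d=n$, and $\hq^k=\OD(|q_s|^k)$ for every $\hq\in\DQ$.
\end{lemma}

\begin{proof}
Let $T$ be the real linear map $\hw\mapsto\hat B\hw$, and let $J=S^{-1}B_sS$ be as in Theorem~\ref{thm:jordan}. In the coordinates $(S^{-1}\mathbf w_d,\,S^{-1}\mathbf w_s)$, the map $T$ is multiplication by the upper triangular matrix
\[
\begin{pmatrix}J&S^{-1}B_dS\\0&J\end{pmatrix}.
\]
Each diagonal entry $J_{ii}$ occurs twice and acts on $\Q=\R^4$ as $|J_{ii}|$ times an isometry. It therefore contributes eight eigenvalues of modulus $|J_{ii}|$ to $T$. Hence $8d$ eigenvalues $\zeta$ of $T$ satisfy $|\zeta|\le c$, and their generalized eigenvectors span an $8d$-dimensional subspace of $\C^{8n}$. If $(T-\zeta I)^p\vz=0$ for such a $\zeta$, then
\begin{equation}\label{eq:binom}
T^k\vz=\sum_{i<p}\binom{k}{i}\zeta^{k-i}(T-\zeta I)^i\vz,
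\end{equation}
so the real and imaginary parts of $\vz$ lie in $W$. Thus $\dim W\ge8d$.
\end{proof}

The decomposition of the initial vector now follows by counting dimensions.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass}, every $\hv\in\DQ^n$ can be written uniquely as
\begin{equation}\label{eq:split}
\hv=\hU\he+\hw,\qquad\text{where }\he\in\DQ^{n_1}\text{ and }\hA^k\hw=\OD(|\lambda_{2s}|^k).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:growth}, the vectors $\hw$ in \eqref{eq:split} form a real subspace $W$ of dimension at least $8(n-n_1)$. The map $\he\mapsto\hU\he$ is injective, because $\hU\he=0$ gives first $\boldsymbol\eta_s=0$ and then $\boldsymbol\eta_d=0$. Its range has dimension $8n_1$, so it suffices to show that this range meets $W$ only in $0$.

If $\hU\he\in W$, then $\hU\hl_1^k\he=\hA^k\hU\he=\OD(|\lambda_{2s}|^k)$. Applying a real linear left inverse of $\hU$ gives $\hl_1^k\he=\OD(|\lambda_{2s}|^k)$. By Lemma~\ref{lem:growth}, $\hl_1^{-k}=\OD(|\lambda_{1s}|^{-k})$. Hence $\he=\hl_1^{-k}(\hl_1^k\he)=\OD(r^k)$, which forces $\he=0$.
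\end{proof}

\subsection{Convergence analysis}

We can now prove the theorem of Yang, Qi and Cui.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\hv^{(0)}=\hU\he+\hw$ as in \eqref{eq:split}, with $\he$ appreciable. Put
\[
\hu^{(k)}=\frac{\hU\hl_1^k\he}{\|\hU\hl_1^k\he\|_2},\qquad
\hm=\begin{cases}
\hl_1&\text{in case \textup{(i)}},\\[2pt]
\dfrac{\he^*\hl_1\he}{\he^*\he}&\text{in case \textup{(ii)}}.
\end{cases}
\]
Then the power method is well defined, each $\hu^{(k)}$ is a unit eigenvector of $\hA$ with eigenvalue $\hm$, and
\[
\hv^{(k)}=\hu^{(k)}+\OD(r^k),\qquad
\hl^{(k)}=\hm\bigl(1+\OD(r^k)\bigr),\qquad
\Res_k=\OD(r^k).
\]
\end{theorem}

\begin{proof}
In case (i), $\hl_1$ is central. In case (ii), $\he$ is an invertible scalar and $\hm=\he^{-1}\hl_1\he$. So in both cases $\hl_1\he=\he\hm$ and $|\mu_s|=|\lambda_{1s}|$. The appreciable vector $\hx=\hU\he$ therefore satisfies $\hA^k\hx=\hU\hl_1^k\he=\hx\hm^k$. By \eqref{eq:split} and Lemma~\ref{lem:growth},
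\[
\hz_k:=\hA^k\hv^{(0)}\hm^{-k}=\hx+(\hA^k\hw)\hm^{-k}=\hx+\OD(r^k).
\]
Thus $A_s^k\mathbf v^{(0)}_s\ne0$ for all large $k$, hence for all $k$, and the method is well defined. Since $N$ is smooth near $\hx$, it is Lipschitz there, and $N(\hz_k)=N(\hx)+\OD(r^k)$.

Let $\hat\theta=N(\hm)$. Then $|\theta_s|=1$, so $\hat\theta^k=\OD(1)$ by Lemma~\ref{lem:growth}. Equations \eqref{eq:N} and \eqref{eq:iter} give
\[
\hu^{(k)}=N(\hx)\hat\theta^k=\OD(1),\qquad
\hv^{(k)}=N(\hz_k)\hat\theta^k=\hu^{(k)}+\OD(r^k).
\]
As $\hu^{(k)}$ is $\hx\hm^k$ times a dual number, we have $\hA\hu^{(k)}=\hu^{(k)}\hm$, and $(\hu^{(k)})^*\hu^{(k)}=1$ by \eqref{eq:N}. Substituting the estimate for $\hv^{(k)}$ into the definitions of $\hl^{(k)}$ and $\Res_k$ yields $\hl^{(k)}=\hm+\OD(r^k)$ and $\Res_k=\OD(r^k)$. Since $\hm$ is invertible, the proof is complete.
\end{proof}

The next two remarks show that Theorem~\ref{thm:main} gives all of \cite[Theorem~3.8]{YQC}.

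\begin{remark}\label{rem:same}
In \cite{YQC}, the initial vector is expanded as $\hv^{(0)}=\sum_j\hU_j\he_j$, with $\he_1$ appreciable. Here $\hat P=(\hU_1\ \cdots\ \hU_m)$ is an invertible DQM with
\[
\hat P^{-1}\hA\hat P=\diag(\hl_1I_{n_1},\,J_2+H_2\epsilon,\,\dots,\,J_m+H_m\epsilon),
\]
and $J_j$ is a Jordan matrix for $\lambda_{js}$. Given any such $\hat P$, we may take $\hU=\hU_1$. For $j\ge2$, Lemma~\ref{lem:growth} gives
\[
\hA^k\hU_j\he_j=\hU_j(J_j+H_j\epsilon)^k\he_j=\OD(|\lambda_{2s}|^k).
\]
Uniqueness in Lemma~\ref{lem:split} then gives $\he=\he_1$. So the hypothesis on $\hv^{(0)}$, the vectors $\hu^{(k)}$ and the limit $\hm$ are the same as in \cite{YQC}.
\end{remark}

\begin{remark}\label{rem:form}
The vector estimate is printed in \cite{YQC} as $\hv^{(k)}=\hu^{(k)}(1+\OD(r^k))$. The factor cannot be meant literally as a scalar. For $\hA=\diag(2,\ii)$ and $\hv^{(0)}=(1,1)^\top$, we have $\hu^{(k)}=(1,0)^\top$, while the second entry of $\hv^{(k)}$ never vanishes. The argument in \cite{YQC} establishes the additive estimate stated above. That estimate is equivalent to a multiplicative one with a matrix factor: $\hv^{(k)}=(I+\hat E_k)\hu^{(k)}$, where $\hat E_k=(\hv^{(k)}-\hu^{(k)})(\hu^{(k)})^*=\OD(r^k)$.
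\end{remark}

\begin{remark}
The proof also covers dual complex matrices \cite[Theorem~3.12]{YQC}. Let $\hA$, $\hU$, $\hl_1$ and $\hv^{(0)}$ be dual complex, and let the $\lambda_{js}$ be the complex eigenvalues of $A_s$. Use the complex Jordan form, and halve all real dimensions. Every scalar is now central, so Theorem~\ref{thm:main} holds with $\hm=\hl_1$ even if the alternative (i) or (ii) is dropped from Assumption~\ref{ass}.
\end{remark}

\subsection{Assumption~\ref{ass} is necessary for linear convergence}

This subsection is not needed for Theorem~\ref{thm:main}. We say that the method \emph{converges linearly} from $\hv^{(0)}$ if it is well defined and $\Res_k=O(c^k)$ for some $0<c<1$. Under Assumption~\ref{ass}, this happens for almost every $\hv^{(0)}\in\R^{8n}$, since the condition $\boldsymbol\eta_s=0$ defines a proper subspace. A converse is argued in \cite[Theorem~3.10]{YQC} by examining five cases. We prove a precise version without that enumeration.

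\begin{theorem}\label{thm:nec}
Suppose that $\lambda_{1s}\ne0$ and that Assumption~\ref{ass} fails. Then the initial vectors from which the power method converges linearly form a set of Lebesgue measure zero.
\end{theorem}

\begin{proof}
Scale $\hA$ by a positive real number so that $|\lambda_{1s}|=1$. By the proof of Lemma~\ref{lem:growth}, the eigenvalues of the real linear map $T:\hy\mapsto\hA\hy$ have modulus at most one. Write $\DQ^n=E\oplus W$, where $E$ and $W$ are the real invariant subspaces for the eigenvalues of modulus one and of modulus less than one. Let $\Pi$ be the projection onto $E$ along $W$, and consider the polynomial map
\[
F(\hy)=\hA\hy\,(\hy^*\hy)-\hy\,(\hy^*\hA\hy).
\]
Then $\Res_k=\|F(\hv^{(k)})\|_{2^R}$. If $\hy$ is appreciable, then $F(\hy)=\|\hy\|_2^3\,F(N(\hy))$, and $F(\hy)=0$ implies that $\hy$ is an eigenvector.

\smallskip
\emph{Step 1: linear convergence from $\hv$ implies $F(\Pi\hv)=0$.}
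We have $\hA^k\hv=\OD(1)$, and so $\|\hA^k\hv\|_2=\OD(1)$ by the Cauchy--Schwarz inequality. Hence $F(\hA^k\hv)=\|\hA^k\hv\|_2^3\,F(\hv^{(k)})\to0$. As $\hA^k(\hv-\Pi\hv)$ decays geometrically and $F$ is polynomial, also $F(\hA^k\Pi\hv)\to0$.

By \eqref{eq:binom}, each real coordinate of $F(\hA^k\Pi\hv)$ equals, for all $k\ge0$, a finite sum $\sum_\omega p_\omega(k)\omega^k$ with polynomials $p_\omega$ and distinct $\omega$ of modulus one. It is classical that such a sum tends to zero only if every $p_\omega$ is zero. Indeed, if some nonzero $p_\omega$ has the largest degree $D$, divide the sum by $k^D\omega^k$. The Ces\`aro means of the quotient tend to the leading coefficient of $p_\omega$, which is not zero. Taking $k=0$ now gives $F(\Pi\hv)=0$.

\smallskip
The zero set of a nonzero real polynomial has measure zero. It therefore remains to prove the following.

\smallskip
\emph{Step 2: if $F$ vanishes on $E$, then Assumption~\ref{ass} holds.}
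In this case every appreciable vector of $E$ is an eigenvector. Right multiplication by a dual quaternion commutes with $T$, so it preserves $E$.

Let $J=S^{-1}A_sS$ be as in Theorem~\ref{thm:jordan}, with the blocks ordered so that $J_{11}=\lambda_{1s}$ and $|J_{ii}|=1$ exactly for $i\le d$. Let $\vs_1,\dots,\vs_d$ be the first $d$ columns of $S$. Their right span is the invariant subspace of the real linear map $A_s$ for its eigenvalues of modulus one. The surjection $\hy\mapsto\vy_s$ intertwines $T$ with $A_s$, so it maps $E$ onto this span. Choose $\hx_i\in E$ with standard part $\vs_i$. Then $\hA\hx_i=\hx_i\hm_i$ for some $\hm_i$, and $\hm_1$ has standard part $\lambda_{1s}$.

Suppose that $d\ge2$. For $2\le i\le d$ and $\hq\in\DQ$, the vector $\hx_1+\hx_i\hq\in E$ is appreciable, so for some $\hat\nu\in\DQ$,
\[
\hx_1\hm_1+\hx_i\hm_i\hq=(\hx_1+\hx_i\hq)\hat\nu .
\]
Since $\vs_1$ and $\vs_i$ are independent, we may compare coefficients, as in Lemma~\ref{lem:split}. This gives $\hat\nu=\hm_1$ and $\hm_i\hq=\hq\hm_1$. Taking $\hq=1$ shows that $\hm_i=\hm_1$, and then $\hm_1$ is central. In particular $A_s\vs_i=\vs_i\lambda_{1s}$, so $J_{ii}=\lambda_{1s}$ for all $i\le d$. Hence $d=n_1$, $|\lambda_{1s}|>|\lambda_{2s}|$, and case (i) holds with $\hU=(\hx_1\ \cdots\ \hx_d)$.

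Suppose that $d=1$. Then $n_1=1$ and $|\lambda_{1s}|>|\lambda_{2s}|$. Case (ii) holds with $\hU=\hx_1\hq$ as soon as $\hq^{-1}\hm_1\hq$ is dual complex with standard part $\lambda_{1s}$. If $\lambda_{1s}$ is real, take a quaternion $\hq$ that conjugates $\mu_{1d}$ into $\C$, by Theorem~\ref{thm:jordan} with $n=1$. Otherwise write $\mu_{1d}=a+b\jj$ with $a,b\in\C$. Then $\hq=1+b(\lambda_{1s}^*-\lambda_{1s})^{-1}\jj\epsilon$ gives $\hq^{-1}\hm_1\hq=\lambda_{1s}+a\epsilon$.
\end{proof}

The word ``linearly'' cannot be removed from Theorem~\ref{thm:nec}, and \cite[Theorem~3.10]{YQC} should be read with the same qualification.

\begin{example}
The matrix $\hA=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ violates Assumption~\ref{ass}. Let $\hv^{(0)}=(\hat a,\hat b)^\top$ with $\hat b$ appreciable. Then $k^{-1}\hA^k\hv^{(0)}\to(\hat b,0)^\top$. Hence $\hv^{(k)}$ tends to the eigenvector $(N(\hat b),0)^\top$, and $\hl^{(k)}\to1$.
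\end{example}

\section{Conclusion}

Under Assumption~\ref{ass}, and for initial vectors with an appreciable dominant component, we derived the rate $\OD(|\lambda_{2s}/\lambda_{1s}|^k)$ of Yang, Qi and Cui from a dimension count and the smoothness of normalization. We also showed that, when the standard part is not nilpotent, the assumption is equivalent to linear convergence from almost every initial vector. It would be natural to try the same approach on subspace iteration, where the scalar $\hm$ is replaced by a small matrix.

\end{document}
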